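\documentclass[11pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\large \bf A short proof of stabilization over fortified channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an unstable scalar plant with gain $\lambda$, bounded
disturbances and bounded observation noise. It is controlled over a
symmetric discrete memoryless channel together with a noiseless link
of any positive rate. Sahai showed that the $\eta$-th moment of the
state can be kept bounded if the channel's Gallager function satisfies
$E_0(\rho)/\rho>\ln\lambda$ for some $\rho>\eta$. This paper gives a
short, self-contained proof using a deterministic strategy with blocks
of fixed length. In each block, $n$ steps of a tilted Horstein scheme
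cut the uncertainty window into $O(n)$ intervals, and $O(\log n)$
noiseless bits name the right one. The proof needs no random coding,
list decoding, stopping times or channel symmetry.
\end{abstract}

\section{Introduction}

When the loop around an unstable plant is closed through a noisy
channel, the moments of the state are governed by rare stretches of
bad channel behavior. Sahai and Mitter \cite{SahaiMitter} made this
precise by relating moment stability to communication whose error
probability falls exponentially with delay. Sahai's focusing bound
\cite{SahaiDelay} limits the exponent. On a symmetric channel at rate
$E_0(\rho)/\rho$, it is at most $E_0(\rho)$ even with feedback. Here
\begin{equation} \label{eqn:gallager}
E_0(\rho)=-\ln\,\min_{q}\sum_b
\Big[\sum_a q_a\,p(b|a)^{\frac{1}{1+\rho}}\Big]^{1+\rho}
\end{equation}
is Gallager's function \cite{Gallager}, $p(b|a)$ is the channel law,
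and $q$ ranges over input distributions.

The main theorem of \cite{SahaiFortified} says that a control loop can
reach the performance suggested by this bound once the channel is
``fortified'' by a noiseless link, however slow. Its proof divides the
controller's uncertainty window into exponentially many bins, gives
each bin an infinite random codeword, and transmits until list
decoding succeeds. The rounds have random length. Their analysis is
deferred to \cite{SahaiDelay}, where it rests on list-decoding
exponents and a queueing argument. One can also combine the coding
theorem \cite[Theorem~3.4]{SahaiDelay}, which does not need symmetry,
with the reduction in \cite{SahaiMitter}. That route uses the same
machinery, and we know of no other.

The proof given here uses a property of Horstein's feedback scheme
\cite{Horstein} instead. After $n$ channel uses, the receiver's
density for the transmitted point is constant on each of $O(n)$
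intervals. A density has total mass one, so the interval containing
the point is no longer than the reciprocal of the density there. If
the density is updated with the power $1/(1+\rho)$ of the likelihood,
the $\rho$-th moment of that reciprocal is exactly $e^{-nE_0(\rho)}$.
Naming the interval takes only $O(\log n)$ noiseless bits. Stability
then follows from one linear recursion for the $\rho$-th moment of the
window width.

The ingredients have earlier sources. Shayevitz and Feder
\cite{ShayevitzFeder} extended Horstein's scheme to general channels,
and Burnashev and Zigangirov \cite{BZ} analyzed a version with a
deliberately mismatched update. The closest analysis is that of Li and
El Gamal \cite{LiElGamal}, who track negative moments of the weight of
the true message. They also observe that the weights are constant on
$O(n)$ intervals, and use this to bound computation. Bunte and
Lapidoth \cite{BunteLapidoth} use error-free bits after a noisy phase
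to reach the rate $E_0(\rho)/\rho$ in a problem about list sizes.
Lalitha, Khina and Javidi \cite{LKJ} apply a Horstein scheme to
control over the unfortified binary symmetric channel, under a
different sufficient condition. The uncertainty window, and the
signaling of channel outputs through the plant, come from
\cite{SahaiMitter, SahaiFortified}. Our contribution is to spend the
noiseless bits on naming an interval of the tilted density. This turns
a moment identity into a window that is certain to contain the state.

Section~\ref{sec:preliminaries} fixes the model.
Section~\ref{sec:mainresult} states the theorem and proves it without
relying on any of the results above. Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries} \label{sec:preliminaries}

The plant is
\begin{equation} \label{eqn:plant}
X_{t+1}=\lambda X_t+U_t+W_t, \qquad t\geq 0,
\end{equation}
with $\lambda>1$, $X_0=0$ and $|W_t|\leq\Omega/2$. At time $t$ the
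observer sees $Y_t=X_t+V_t$, where $|V_t|\leq\Gamma$, and chooses a
channel input $A_t$. The controller receives the output $B_t$ and then
chooses $U_t$. Both may remember everything they have seen, but there
is no link from the controller back to the observer. The bounds
$\Omega$ and $\Gamma$ are known. Subject to them, $W_t$ and $V_t$ are
arbitrary and may depend on the past.

\begin{definition}
The closed loop is {\em $\eta$-stable} if
$\sup_{t\geq0}E[|X_t|^\eta]<\infty$.
\end{definition}
\vspace{0.1in}

\begin{definition}
A {\em discrete memoryless channel} (DMC) has a finite input alphabet
$\mathcal A$, a finite output alphabet
$\mathcal B=\{1,\ldots,|\mathcal B|\}$ and a law $p(b|a)$. Given $A_t$
and all earlier variables, $B_t$ has distribution $p(\cdot|A_t)$.
\end{definition}
\vspace{0.1in}

\begin{definition}
Let $k$ be a positive integer. A DMC is
{\em $\frac1k$-fortified} if, once every $k$ steps, the observer may
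also send one bit that reaches the controller without error, along
with $B_t$.
\end{definition}
\vspace{0.1in}

The observations obey the same equation as the state, with a larger
disturbance:
\begin{equation} \label{eqn:observed}
Y_{t+1}=\lambda Y_t+U_t+W'_t, \qquad
|W'_t|\leq\omega:=\tfrac{\Omega}{2}+(1+\lambda)\Gamma,
\end{equation}
where $W'_t=W_t+V_{t+1}-\lambda V_t$. Also $|Y_0|\leq\omega$. Since
$|X_t|\leq|Y_t|+\Gamma$, it is enough to stabilize $Y_t$.

\section{Main Result} \label{sec:mainresult}

Sahai's theorem \cite[Theorem~3.1]{SahaiFortified} is the following
statement for symmetric channels, with $\rho=\eta+\epsilon$.

\begin{theorem} \label{thm:main}
Fix a DMC, a positive integer $k$ and $\eta>0$. Suppose that
\begin{equation} \label{eqn:hypothesis}
\frac{E_0(\rho)}{\rho}>\ln\lambda \qquad\mbox{for some } \rho\geq\eta.
\end{equation}
Then there are a deterministic observer and controller that make the
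plant (\ref{eqn:plant}), observed in bounded noise, $\eta$-stable over
the $\frac1k$-fortified channel.
\end{theorem}
{\em Proof:} Fix $\rho$ as in (\ref{eqn:hypothesis}). The strategy has
three parts, each with its own subsection.
\begin{itemize}
\item The controller shows the channel outputs to the observer through
  the plant.
\item The noisy channel cuts the uncertainty window into a few cells,
  and the cell holding the sampled state tends to be short.
\item The noiseless link names that cell, and the controller moves it
  to the origin.
\end{itemize}

\subsection{Output feedback through the plant} \label{sec:feedback}

This is the ``dance'' of \cite{SahaiMitter}. Put $D=2\omega+1$, and
suppose that the controller applies $U_t=DB_t$. By
(\ref{eqn:observed}), the number $(Y_{t+1}-\lambda Y_t)/D$ differs
from the integer $B_t$ by less than $\frac12$. The observer therefore
finds $B_t$ by rounding, before it has to choose $A_{t+1}$.

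\subsection{Cutting the window into cells} \label{sec:cells}

Let $I=[-\frac12,\frac12)$, and write $|J|$ for the length of an
interval $J$.

\begin{lemma} \label{lem:cells}
Let $n\geq1$, and suppose that the sender learns each output of the
DMC before choosing the next input. There is a deterministic rule for
sending a point $z\in I$ in $n$ channel uses with two properties.
\begin{itemize}
\item[a.] The $n$ outputs alone determine a partition of $I$ into at
  most $n|\mathcal A|$ intervals, called {\em cells}.
\item[b.] For every $z\in I$, the cell $J$ containing $z$ satisfies
  $E[|J|^\rho]\leq e^{-nE_0(\rho)}$.
\end{itemize}
\end{lemma}
{\em Proof of the lemma:} Let $q$ attain the minimum in
(\ref{eqn:gallager}), and discard the input letters with $q_a=0$. Put
\[
s=\frac{1}{1+\rho}, \qquad \alpha_b=\sum_a q_a\,p(b|a)^s .
\]
Now $q$ is an interior minimizer of $\sum_b\alpha_b^{1+\rho}$ on the
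simplex, so the partial derivatives
$(1+\rho)\sum_b p(b|a)^s\alpha_b^\rho$ are equal for all $a$.
Averaging them with the weights $q_a$ identifies their common value,
and gives Gallager's optimality condition
\begin{equation} \label{eqn:equalizer}
\sum_b p(b|a)^s\alpha_b^\rho=\sum_b\alpha_b^{1+\rho}=e^{-E_0(\rho)}
\qquad\mbox{for every } a.
\end{equation}

Both ends keep a probability density on $I$, starting from $f_0=1$. At
step $i=1,\ldots,n$, they split $I$ into consecutive half-open
intervals $I_{i,a}$, one for each input letter, with
$\int_{I_{i,a}}f_{i-1}=q_a$. (If a cut point is not unique, they take
the leftmost choice.) The sender transmits the letter $a$ for which
$z\in I_{i,a}$. On output $b$, both ends set
\begin{equation} \label{eqn:update}
f_i(x)=f_{i-1}(x)\,\frac{p(b|a')^s}{\alpha_b}
\qquad\mbox{for each letter } a' \mbox{ and each } x\in I_{i,a'}.
\end{equation}
Almost surely $p(b|a)>0$, so $\alpha_b>0$ and $f_i(z)$ stays positive.
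The definition of $\alpha_b$ gives $\int_I f_i=1$.

The $n$ steps make at most $n(|\mathcal A|-1)$ cuts, and their
positions depend only on the outputs. Take the cells to be the
intervals into which all these cuts divide $I$. This proves (a).

Each factor in (\ref{eqn:update}) is constant on every cell, and hence
so is $f_n$. Thus
\begin{equation} \label{eqn:length}
|J|\,f_n(z)=\int_J f_n\leq1 .
\end{equation}
The outputs before step $i$ fix both $f_{i-1}(z)$ and the letter $a$
sent at step $i$. Using $1-s\rho=s$ and then (\ref{eqn:equalizer}),
\[
E\big[f_i(z)^{-\rho}\,\big|\,\mbox{earlier outputs}\big]
=f_{i-1}(z)^{-\rho}\sum_b p(b|a)^{1-s\rho}\alpha_b^\rho
=f_{i-1}(z)^{-\rho}\,e^{-E_0(\rho)} .
\]
So $E[f_n(z)^{-\rho}]=e^{-nE_0(\rho)}$, and (b) follows from
(\ref{eqn:length}). \hfill $\Box$

\subsection{Naming the cell and closing the loop} \label{sec:loop}

For $n\geq2$, put $m=\lceil\log_2(n|\mathcal A|)\rceil$ and $N=n+km$.
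Since $N=n+O(\log n)$, condition (\ref{eqn:hypothesis}) lets us fix
$n$ so large that
\begin{equation} \label{eqn:theta}
\theta:=2^\rho\lambda^{\rho N}e^{-nE_0(\rho)}<1 .
\end{equation}
Put $c=1+2\omega\sum_{i=0}^{N-1}\lambda^i$.

Block $j$ consists of the times $jN,\ldots,jN+N-1$. When it begins,
the observer and the controller both know a window width $\Delta_j$
with
\begin{equation} \label{eqn:window}
|Y_{jN}|<\Delta_j/2 .
\end{equation}
This holds for $j=0$ with $\Delta_0=c$. The block runs as follows.
\begin{enumerate}
\item In the first $n$ steps, the observer sends the point
  $z_j=Y_{jN}/\Delta_j\in I$ by the rule of Lemma~\ref{lem:cells}. The
  controller applies $U_t=DB_t$, which supplies the feedback that the
  rule needs. By time $jN+n$, both know the cells, and the observer
  knows which cell $J_j$ contains $z_j$.

\item The other $km$ steps carry $m$ noiseless bits. The observer uses
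  them to send the index of $J_j$, counted from the left. The DMC is
  ignored, and the control is zero until the last step.

\item At the last step, the controller knows the midpoint $\hat z_j$
  of $J_j$. It centers the cell and cancels its own signaling by
  applying
  \[
  U_{jN+N-1}=-\lambda^N\Delta_j\hat z_j
  -\sum_{i=0}^{n-1}\lambda^{N-1-i}DB_{jN+i}.
  \]
\end{enumerate}
Iterating (\ref{eqn:observed}) over the block gives
\[
Y_{(j+1)N}=\lambda^N\Delta_j(z_j-\hat z_j)
+\sum_{i=0}^{N-1}\lambda^{N-1-i}W'_{jN+i}.
\]
As $|z_j-\hat z_j|\leq|J_j|/2$, the bound (\ref{eqn:window}) holds for
the next block with
\begin{equation} \label{eqn:recursion}
\Delta_{j+1}=\lambda^N|J_j|\,\Delta_j+c,
\end{equation}
and both sides can compute this number.

Condition on everything up to and including $Y_{jN}$. This fixes
$\Delta_j$ and $z_j$. The feedback is exact whatever the disturbances
do, so Lemma~\ref{lem:cells} bounds the conditional mean of
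$|J_j|^\rho$ by $e^{-nE_0(\rho)}$. Applying
$(u+v)^\rho\leq2^\rho(u^\rho+v^\rho)$ to (\ref{eqn:recursion}), we get
\[
E[\Delta_{j+1}^\rho]\leq\theta\,E[\Delta_j^\rho]+(2c)^\rho .
\]
By induction, $E[\Delta_j^\rho]\leq(2c)^\rho/(1-\theta)$ for all $j$.

Finally, every control in a block except the last has magnitude at
most $D|\mathcal B|$. So for $0\leq i<N$,
\[
|X_{jN+i}|\leq\Gamma+
\lambda^N\big(\Delta_j+N(D|\mathcal B|+\omega)\big).
\]
Hence $\sup_tE[|X_t|^\rho]<\infty$. Since
$|x|^\eta\leq1+|x|^\rho$, the loop is $\eta$-stable. This proves
Theorem~\ref{thm:main}. \hfill $\Box$

\subsection{Infinite output alphabets} \label{sec:infinite}

The model in \cite{SahaiFortified} has finite alphabets, but the last
version of the strategy there also allows infinitely many outputs.
Theorem~\ref{thm:main} extends to this case by the usual device of
quantizing the output.

Keep $\mathcal A$ finite, and let the output laws $P(\cdot|a)$ live on
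any measurable space. Take their densities $p(b|a)$ with respect to
the finite measure $\mu=\sum_aP(\cdot|a)$. The vector
$v(b)=(p(b|a))_{a\in\mathcal A}$ can then be taken to lie in the
probability simplex. With the sum over $b$ in (\ref{eqn:gallager})
read as an integral, (\ref{eqn:hypothesis}) says that for some $q$,
\[
\int g(v(b))\,d\mu(b)<\lambda^{-\rho}, \qquad\mbox{where }
g(v)=\Big[\sum_aq_av_a^s\Big]^{1+\rho}.
\]
Divide the simplex into finitely many Borel pieces of diameter at most
$\delta$, and let the controller keep only the piece containing
$v(B_t)$. The result is a DMC. Let $C$ be the set of outputs mapped to
one piece, with $\mu(C)>0$, and let $\bar v$ be the $\mu$-average of
$v$ over $C$. Then $P(C|a)=\mu(C)\bar v_a$. Since $g$ is homogeneous
of degree one, this piece contributes $\mu(C)g(\bar v)$ to the sum in
(\ref{eqn:gallager}). The point $\bar v$ is within $\delta$ of $v(b)$
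for all $b\in C$, and $g$ is uniformly continuous on the simplex. So
the sum tends to the integral above as $\delta\to0$. For small
$\delta$ the quantized channel satisfies (\ref{eqn:hypothesis}), and
Theorem~\ref{thm:main} applies to it.

\section{Conclusion} \label{sec:conclusion}

The strategy of \cite{SahaiFortified} fixes how finely the window is
divided and waits a random time for decoding to succeed. The strategy
here fixes the time and lets the channel decide how far the window
shrinks. A bad block leaves a long cell, but never a wrong one. There
is thus no decoding error to analyze, and the only fact needed about
the channel is the identity (\ref{eqn:equalizer}).

The argument concerns the finiteness of moments, and its bound on them
grows exponentially with the block length. It also keeps the signaling
through the plant, which the last version of Sahai's strategy avoids.
Finally, it needs the name of the cell to arrive without error, so it
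does not settle what can be achieved without fortification.

\end{document}
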